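\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\title{Algebraic Anchors for Neural Lyapunov Functions Beyond Homogeneous Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An anchored neural Lyapunov function is the product of a fixed factor, the
anchor, and the exponential of a network. The anchor scales like a power of
the norm and forces strict decrease on a ball whose radius is inversely
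proportional to the Lipschitz constant of the network. We determine which
isolated equilibria of analytic vector fields have an anchor, in any
dimension. One exists exactly when the local $L^1$ gain from an additive
disturbance to the velocity is finite, and it can then be chosen
semialgebraic and real analytic off the equilibrium. Semiglobal neural
approximation of maximal Lyapunov functions follows for these systems
without homogeneous dominance. For polynomial systems with rational
coefficients, an algorithm finds an anchor whenever one exists. The main
step is an approximation theorem: if the gradient of a Lipschitz function
lies in prescribed convex sets on finitely many semialgebraic pieces of a
ball, then a semialgebraic Lipschitz function meets the same constraints up
to an arbitrarily small error.
\end{abstract}

\begin{IEEEkeywords}
Converse Lyapunov theorems, dissipativity, Lipschitz stratification, neural
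networks, semialgebraic functions.
\end{IEEEkeywords}

\section{Introduction}

A neural Lyapunov function must decrease arbitrarily close to the
equilibrium, where uniform approximation gives no control. Liu
\cite{Liu2026} resolves this with the architecture $H=Ve^{N-N(0)}$, in which
$N$ is a tanh network and $V$ is a fixed \emph{anchor}. Every such $H$ is a
strict Lyapunov function near the origin, and suitable networks produce
invariant sublevel sets that exhaust the domain of attraction (DOA). The
anchor is homogeneous and has finitely many parameters. Its existence rests
on the assumption that the vector field has an asymptotically stable
homogeneous leading part. This excludes every equilibrium whose
linearization is nonzero and not Hurwitz, even that of $\dot x_1=-x_1$,
$\dot x_2=-x_2^3$. We ask which equilibria have an anchor, and whether an
anchor, when it exists, can be described by finitely many parameters.

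The second question belongs to algebraic converse Lyapunov theory.
Sufficiently smooth exponentially stable systems have polynomial Lyapunov
functions on bounded sets \cite{Peet2009}. Asymptotically stable homogeneous
$C^1$ systems have rational ones \cite{AhmadiElKhadir2020}, but not always
polynomial ones \cite{LiuFitzsimmons2026}. The two positive results reduce
to approximation on a compact set. Without a scaling symmetry this reduction
is unavailable, and some hypothesis beyond stability is needed. The recent
paper \cite{Planar2026}, on converse theorems for planar singularities and
for two oscillatory modes, exhibits globally asymptotically stable
polynomial systems on $\R^5$ with no semialgebraic Lyapunov function. On the
geometric side, Kurdyka and Orro \cite{KurdykaOrro1997} approximate the
geodesic distance of a subanalytic set by a subanalytic distance, with small
relative error. Their method compares paths with chains of boundedly many
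pieces. For Lyapunov inequalities the relevant path cost changes sign, and
an optimal path may wind around a thin tube arbitrarily often.

We show that an anchor exists exactly when the system has finite local $L^1$
gain from an additive disturbance to the velocity. For analytic systems, and
for all systems covered by \cite{Liu2026}, the anchor can then be taken to
be an algebraic function. The gain condition gives a Lipschitz storage
function by the classical argument of Willems \cite{Willems1972}. Our main
contribution is to replace that function by a semialgebraic one, with
arbitrarily small loss in the gain. To our knowledge, this is the first
semialgebraic converse theorem for degenerate equilibria that restricts
neither the dimension nor the form of the leading terms. The proof uses
Lipschitz stratifications to show that, at any fixed accuracy, a
semialgebraic family of gradient constraints has only finitely many types.

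\section{Problem Formulation and Preliminaries}

Let $f\in C^1(\R^n;\R^n)$ have an isolated zero at the origin. Write
$\Lie_fV=DVf$, and let $B(x,r)$ be the open Euclidean ball, with
$B_r=B(0,r)$. A set is semialgebraic if it is a finite Boolean combination
of sets defined by polynomial inequalities. A map is semialgebraic if its
graph is. We use the Tarski--Seidenberg theorem and semialgebraic choice
freely \cite{BCR1998}.

A positive definite, proper function $V\in C^1(\R^n)$ is an \emph{anchor of
order} $p>1$ if there are $c,C>0$ with the following two properties.
\begin{enumerate}
\item Near the origin, $c\norm{x}^p\le V(x)\le C\norm{x}^p$ and
$\norm{DV(x)}\le C\norm{x}^{p-1}$.
\item For every $L\ge1$ and every $L$-Lipschitz tanh network $N$, the
function
\begin{equation}
 H(x)=V(x)e^{N(x)-N(0)}                         \label{eq:architecture}
\end{equation}
satisfies $\Lie_fH(x)<0$ for $0<\norm{x}<c/L$.
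\end{enumerate}
These are the properties that \cite{Liu2026} derives from homogeneous
dominance. The second can be tested with one neuron.

\begin{lemma}[Anchor inequality]
\label{lem:anchor}
Property 2) holds for some $c>0$ if and only if there is $c_1>0$ such that,
for small $x\ne0$,
\begin{equation}
 \Lie_fV(x)\le-c_1V(x)\norm{f(x)}/\norm{x}.      \label{eq:anchor}
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:anchor} gives
\begin{equation}
 \Lie_fH\le H\norm{f}\bigl(\norm{DN}-c_1/\norm{x}\bigr),
                                                 \label{eq:Hdot}
\end{equation}
which implies 2). Conversely, fix $0<\norm{x}<c/2$. Put $L=c/(2\norm{x})$
and $e=f(x)/\norm{f(x)}$. Applying 2) to $N(y)=L\tanh(e^\top(y-x))$ gives
$\Lie_fV(x)+LV(x)\norm{f(x)}<0$.
\end{proof}

We say that $f$ has \emph{gain at most} $\gamma>0$ if, for some $r>0$, every
absolutely continuous solution $x:[0,T]\to B_r$ of $\dot x=f(x)+w(t)$, for
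any $T\ge0$ and integrable $w$, satisfies
\begin{equation}
 \int_0^T\!\norm{f(x)}\,dt\le
 \gamma\Bigl(\norm{x(0)}+\int_0^T\!\norm{w}\,dt\Bigr). \label{eq:gain}
\end{equation}
It has \emph{finite gain} if this holds for some $\gamma$. In that case,
unforced trajectories starting near the origin have length at most
$\gamma\norm{x(0)}$. They converge to a zero of $f$, so the origin is
asymptotically stable. Related arc-length tests appear in
\cite{BhatBernstein2010}.

\begin{lemma}[Storage functions]
\label{lem:storage}
The gain is at most $\gamma$ if and only if some ball $B_r$ carries a
$\gamma$-Lipschitz function $S\ge0$ with $S(0)=0$ and
\begin{equation}
 \Lie_fS\le-\norm{f}\quad\text{almost everywhere (a.e.)}.
                                                 \label{eq:storage}
\end{equation}
\end{lemma}

\begin{proof}
Given \eqref{eq:gain}, let $S(x)$ be the available storage
\cite{Willems1972}, that is, the supremum of
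$\int_0^T(\norm{f}-\gamma\norm{w})\,dt$ over solutions in $B_r$ starting at
$x$. Then $0\le S(x)\le\gamma\norm{x}$. Prepending an arbitrarily fast
segment from $x$ to $y$ gives $S(x)\ge S(y)-\gamma\norm{x-y}$. Prepending an
unforced arc gives \eqref{eq:storage} wherever $S$ is differentiable.
Conversely, the mollifications of $S$ satisfy \eqref{eq:storage} up to an
error that tends to zero locally uniformly. Integrating along a forced
solution and passing to the limit gives \eqref{eq:gain}.
\end{proof}

To obtain a finite description, we need a condition on the direction of $f$.

\begin{assumption}[Semialgebraic directions]
\label{ass:tame}
For every $\eta>0$ there is a continuous semialgebraic map $g$ on a
punctured ball about the origin such that $\norm{f/\norm{f}-g}\le\eta$
there.
\end{assumption}

Every analytic $f$ satisfies this assumption. The \L ojasiewicz inequality
gives $\norm{f(x)}\ge\norm{x}^k$ near the origin for some integer $k$, and
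one normalizes the Taylor polynomial of degree $k$. The systems of
\cite{Liu2026} also satisfy it: if $f_d$ is the homogeneous leading part,
approximate $f_d/\norm{f_d}$ by a polynomial in $x/\norm{x}$.

We use two results from Lipschitz geometry.

\begin{lemma}[Uniform Lipschitz stratification]
\label{lem:strat}
Let $(X_a)$ be a semialgebraic family of compact nowhere dense subsets of
$\overline B_3$. There are a constant $C_1\ge1$, independent of $a$, and
semialgebraic families of closed sets
\[
 X_a^0\subset\dots\subset X_a^{n-1}=X_a\subset X_a^n=\R^n
\]
with the following properties. The set $X_a^0$ is finite. For $j\ge1$, the
set $X_a^j\setminus X_a^{j-1}$ is empty or a $j$-dimensional manifold. Every
unit tangent vector to this manifold at a point $q$ extends to a vector
field $\xi$ on $\R^n$ whose flow preserves all the $X_a^i$ and for which
\[
 \Lip\xi\le C_1/\min\{1,\dist(q,X_a^{j-1})\}.
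\]
\end{lemma}

Stratifications satisfying Mostowski's conditions \cite{Mostowski1985} with
constants uniform in the family exist by \cite{HalupczokYin2018}; see also
\cite{NguyenValette2016}. The last assertion is the extension property of
such stratifications \cite{Mostowski1985,Parusinski1988}. It is applied to
the field that vanishes on $X_a^{j-1}$ and takes the given value at $q$, and
is followed by Lipschitz extension to $\R^n$.

\begin{lemma}[Quasiconvex decomposition \cite{KurdykaParusinski2006}]
\label{lem:quasiconvex}
Every bounded semialgebraic set is a finite union of semialgebraic sets
$\Gamma$ such that, for some $C_2\ge1$, any $x,y\in\Gamma$ are joined in
$\Gamma$ by a path of length at most $C_2\norm{x-y}$.
\end{lemma}

\section{Semialgebraic Solutions of Gradient Constraints}

This section does not involve the dynamics. A \emph{coloring} is a
semialgebraic map $\chi:\R^n\to\{1,\dots,m\}$. Its \emph{walls} are the
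points at which it is not locally constant. They form a closed semialgebraic
set of dimension less than $n$. A \emph{constraint} is a list
$K=(K_1,\dots,K_m)$ of compact convex, possibly empty, subsets of
$\overline B_1$.

A function $S:\R^n\to\R$ is an \emph{$\eta$-solution} of $(\chi,K)$ on
$\Omega$ if it is $(1+\eta)$-Lipschitz and
\[
 \dist\bigl(DS(x),K_{\chi(x)}\bigr)\le\eta
 \quad\text{for a.e. }x\in\Omega.
\]
A \emph{solution} is a $0$-solution.

\begin{theorem}[Semialgebraic approximation under gradient constraints]
\label{thm:approx}
Let $S$ be a solution of $(\chi,K)$ on $B_1$. For every $\eta>0$, there is a
semialgebraic $\eta$-solution $W$ on $B_1$ with $|W-S|\le\eta$ on $B_1$.
\end{theorem}

The proof is given in Appendix~\ref{app:approx}. Mollification does not
suffice, since it mixes the constraints of adjacent colors and a color class
may be arbitrarily thin near a singular point. The proof relies instead on
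the following finiteness statement, applied to all magnifications of $\chi$.

\begin{proposition}[Finitely many types]
\label{prop:types}
Let $(\chi_a)$ be a semialgebraic family of colorings of $\R^n$, and let
$0<\eta\le1$. The parameter set has a finite partition into semialgebraic
classes with the following property. If $a$ and $a'$ lie in one class, $K$
is any constraint, and $S$ is a solution of $(\chi_a,K)$ on $B_2$, then
$(\chi_{a'},K)$ has an $\eta$-solution $S'$ on $B_1$ with $|S'-S|\le\eta$ on
$B_1$.
\end{proposition}

The proof is given in Appendix~\ref{app:types}. For $0\le\delta\le1$, the
same partition transfers a $\delta$-solution to a $(\delta+2\eta)$-solution
within $2\eta$ of it. To see this, apply the proposition to $S/(1+\delta)$
and the sets $(K_i+\delta\overline B_1)/(1+\delta)$.

The function $W$ need not be differentiable. The next lemma smooths it
within the semialgebraic class.

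\begin{lemma}[Semialgebraic smoothing]
\label{lem:smooth}
Let $W:\R^n\to\R$ be semialgebraic and Lipschitz with $W(0)=0$, and let
$k\ge2$ be an integer. There is a semialgebraic
$\widetilde W\in C^1(\R^n\setminus\{0\})$ such that, as $x\to0$,
$\widetilde W(x)=W(x)+O(\norm{x}^{k+1})$ and $D\widetilde W(x)$ lies within
$o(1)$ of the closed convex hull of the essential values of $DW$ on
$B(x,\norm{x}^k)$.
\end{lemma}

\begin{proof}
Put $\iota(x)=x/\norm{x}^{k+1}$ and $u=x/\norm{x}$. Define $\omega$ by
$\omega(0)=0$ and $W(x)=\norm{x}^{k+1}\omega(\iota(x))$. Then
\begin{equation}
 DW=(D\omega\circ\iota)\bigl(I-(k+1)uu^\top\bigr)
 +(k+1)\frac{W}{\norm{x}}u^\top.                 \label{eq:inversion}
\end{equation}
The matrix in parentheses has a bounded inverse, so $\omega$ is Lipschitz.
Its Lasry--Lions regularization \cite{LasryLions1986}
\[
 \widetilde\omega(y)=\max_z\min_v
 \bigl[\omega(y+z+v)+\tfrac12\norm{v}^2-\norm{z}^2\bigr]
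\]
is $C^1$ and semialgebraic. Both extrema may be restricted to a fixed ball
$\overline B_R$. Hence $\widetilde\omega-\omega$ is bounded, and
\[
 \widetilde\omega(y+\tau)-\widetilde\omega(y)\le
 \max_{\norm{\zeta-y}\le2R}[\omega(\zeta+\tau)-\omega(\zeta)].
\]
Thus $D\widetilde\omega(y)$ lies in the closed convex hull of the essential
values of $D\omega$ on $B(y,2R+1)$.

Set $\widetilde W(x)=\norm{x}^{k+1}\widetilde\omega(\iota(x))$. The preimage
of $B(\iota(x),2R+1)$ lies within $O(\norm{x}^{k+1})$ of $x$. On that
preimage, $u$ and $W/\norm{\cdot}$ vary by $o(1)$. Comparing
\eqref{eq:inversion} with the same identity for $\widetilde W$ proves the
claim.
\end{proof}

\section{Algebraic Anchors and Universal Approximation}

We first characterize the equilibria that have an anchor. We then show that
any anchor yields semiglobal universality.

\begin{theorem}[Existence of algebraic anchors]
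\label{thm:main}
Let the origin be an isolated zero of $f$, and let Assumption~\ref{ass:tame}
hold. The following are equivalent.
\begin{enumerate}
\item[(a)] The vector field $f$ has finite gain.
\item[(b)] It has an anchor of some order $p>1$.
\item[(c)] It has an anchor of order two that is semialgebraic and is real
analytic on $\R^n\setminus\{0\}$.
\end{enumerate}
If the gain is at most $\gamma$ and $\gamma'>\gamma$, the anchor in (c) can
be taken as $V=W^2$, where for small $x\ne0$
\begin{equation}
 W\ge\norm{x},\quad \norm{DW}\le\gamma',\quad
 \Lie_fW\le-\norm{f}.                            \label{eq:certificate}
\end{equation}
\end{theorem}

\begin{proof}
Clearly (c) implies (b). Under (b), the function $V^{1/p}$ is Lipschitz near
the origin. By \eqref{eq:anchor}, a positive multiple of it satisfies
\eqref{eq:storage}, which gives (a).

Suppose that the gain is at most $\gamma$. Let $S$ be given by
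Lemma~\ref{lem:storage}, and put $e=f/\norm{f}$. Fix a small $\eta>0$, take
$g$ from Assumption~\ref{ass:tame}, and choose an $\eta$-net
$e_1,\dots,e_m$ of the unit sphere. On a small punctured ball, let $\chi(x)$
be the first index minimizing $\norm{g(x)-e_i}$, and set $\chi=1$ elsewhere.
Then $\norm{e-e_\chi}\le3\eta$ on this ball. A $1$-Lipschitz extension of
$S/\gamma$ is therefore a solution there for
\[
 K_i=\{\zeta\in\overline B_1:\zeta\cdot e_i\le-1/\gamma+3\eta\}.
\]
After rescaling, Theorem~\ref{thm:approx} gives a semialgebraic
$(1+\eta)$-Lipschitz function $W_1$ with $DW_1e\le-1/\gamma+7\eta$ a.e.\ on
the ball. Subtract a constant so that $W_1(0)=0$.

A positive semialgebraic function of $r$ exceeds some power of $r$ as
$r\to0$. Hence there is $k\ge2$ such that $\norm{g(y)-g(x)}\le\eta$ for
small $x\ne0$ and $y\in B(x,\norm{x}^k)$. For these points,
$\norm{e(y)-e(x)}\le3\eta$. Lemma~\ref{lem:smooth} gives a semialgebraic
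$W_2$, tending to zero at the origin, such that for small $x\ne0$
\[
 \norm{DW_2}\le1+2\eta,\qquad DW_2e\le-1/\gamma+14\eta.
\]
If $\eta$ is small enough, a multiple $W_3$ of $W_2$ satisfies
$\norm{DW_3}\le\gamma'-\varepsilon$ and $DW_3e\le-1-\varepsilon$ there, for
some $\varepsilon>0$. Integration along trajectories, which converge to the
origin, gives $W_3\ge\norm{x}$ for small $x$. Using a semialgebraic $C^1$
cutoff, join $W_3$ to $\norm{x}$ outside a small ball, so that it becomes
positive definite and proper.

By the Efroymson--Shiota theorem \cite{Shiota1986}, a semialgebraic $C^1$
function on an open semialgebraic set can be approximated, together with its
first derivatives, by a semialgebraic analytic function, within any positive
continuous semialgebraic tolerance. Apply this to $W_3$ on
$\R^n\setminus\{0\}$ with tolerance $\min\{\varepsilon,W_3/2\}$, and set
$W(0)=0$. The result is positive definite and proper. It satisfies the last
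two inequalities of \eqref{eq:certificate}, and the first follows again by
integration.

Finally, $V=W^2$ is $C^1$ and has property 1) with $p=2$. Since
$W\le\gamma'\norm{x}$ near the origin, it satisfies \eqref{eq:anchor} with
$c_1=2/\gamma'$.
\end{proof}

Let $\A$ be the DOA. A \emph{maximal Lyapunov function} is a positive
definite $U\in C^1(\A)$ with compact sublevel sets and $\Lie_fU<0$ on
$\A\setminus\{0\}$. The local matching argument of \cite{Liu2026} now
applies without homogeneity.

\begin{theorem}[Semiglobal universality]
\label{thm:semiglobal}
Let $V$ be any anchor for $f$. There is a maximal Lyapunov function $U$ that
equals $V$ near the origin and has the following property. Write
$D_\ell=\{x\in\A:U(x)\le\ell\}$. For all $0<\ell_-<\ell_+$ and
$\varepsilon>0$, some function $H$ of the form \eqref{eq:architecture}
satisfies
\[
 |H-U|+\norm{DH-DU}<\varepsilon\quad\text{on }D_{\ell_+}
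\]
and $\Lie_fH<0$ on $D_{\ell_+}\setminus\{0\}$. Moreover, the component
$\Omega$ of $\{H\le(\ell_-+\ell_+)/2\}$ containing the origin is positively
invariant, and $D_{\ell_-}\subset\Omega\subset D_{\ell_+}$. In particular, a
nested sequence of such components exhausts $\A$.
\end{theorem}

\begin{proof}
Choose $b>0$ such that $\{V\le b\}\subset\A$ and $\Lie_fV<0$ on
$\{0<V\le b\}$. Let $U_0$ be a smooth maximal Lyapunov function
\cite{Wilson1969}, and choose $b_0>0$ with $\{U_0\le b_0\}\subset\{V<b\}$.
Take smooth functions $\alpha,\beta$ as follows. The function $\alpha$ is
the identity near zero, has positive derivative on $[0,b)$, and is constant
afterward. The function $\beta$ vanishes on $[0,b_0]$, has positive
derivative afterward, and is unbounded. Then $U=\alpha(V)+\beta(U_0)$ is
maximal and equals $V$ near the origin.

Thus $F=\log(U/V)$ is $C^1$ on $\A$ and vanishes near the origin. By
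\cite{HornikEtAl1990}, there are tanh networks $N_j\to F$ in
$C^1(D_{\ell_+})$, and the corresponding $H_j$ converge to $U$ in this norm.
For large $j$, \eqref{eq:Hdot} gives strict decrease on a fixed punctured
ball. On the rest of $D_{\ell_+}$, it follows from $\Lie_fU<0$ and
compactness. Once $|H_j-U|<(\ell_+-\ell_-)/2$, the component $\Omega$
contains the connected set $D_{\ell_-}$ and misses $\partial D_{\ell_+}$.
This gives the inclusions, and strict decrease gives invariance.
\end{proof}

\section{Verification}

An algebraic anchor reduces verification near the origin to real algebra,
carried out once for all networks.

\begin{proposition}[Complete search for anchors]
Let $f$ be polynomial with rational coefficients and an isolated zero at the
origin. There is an algorithm that halts if and only if $f$ has an anchor.
When it halts, it returns a semialgebraic anchor $V$ and rationals
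$r,\gamma'>0$ such that, for every $L$-Lipschitz tanh network,
\[
 \Lie_fH(x)<0\quad\text{for }0<\norm{x}<\min\{r,2/(\gamma'L)\}.
\]
\end{proposition}

\begin{proof}
Enumerate rationals $r,\gamma'>0$ and first-order formulas with integer
coefficients in $n+1$ free real variables. For each triple, test whether the
formula defines the graph of a continuous, positive definite, proper
function $W$ that is $C^1$ off the origin and satisfies
\eqref{eq:certificate} on $B_r\setminus\{0\}$. This is a first-order
sentence, so the test is decidable. If it succeeds, $W^2$ is an anchor, and
\eqref{eq:Hdot} gives the stated radius.

If an anchor exists, Theorem~\ref{thm:main} gives such a formula with real
coefficients. By the transfer principle, the coefficients can be chosen
algebraic, and algebraic numbers can be defined by formulas with integer
coefficients. Hence some test succeeds.
\end{proof}

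Outside this ball the decrease margin no longer vanishes, and the shell and
boundary conditions can be checked as in \cite{Liu2026}. The search cannot
be made to halt on all inputs with a correct answer. For homogeneous
polynomial fields, an anchor exists exactly when the origin is
asymptotically stable, and that property is undecidable
\cite{ShevchenkoEtAl2026}.

\section{Examples}

\begin{example}[Two time scales]
For $f=(-x_1,-x_2^3)$, no homogeneous $C^1$ function is an anchor. Along
$x=(\pm s^2,s)$ with $s\downarrow0$, the direction of $f$ tends to
$(\mp1,0)$. Inequality \eqref{eq:anchor} would then force
$\partial_1V(0,1)$ to be both positive and negative. In contrast, let
\[
 W=\sqrt{x_1^2+x_2^8}+\sqrt{x_1^2+x_2^2}.
\]
On $B_{1/2}\setminus\{0\}$, the Lie derivatives of the two terms are at most
$-|x_1|+x_2^4$ and $-|x_2|^3$. Hence $\Lie_fW\le-\norm{f}/2$, and $W^2$ is
an anchor.
\end{example}

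\begin{example}[Critical linearizations]
Let $f$ be analytic with an asymptotically stable origin. In $C^2$
coordinates that flatten a center manifold, the system reads
\[
 \dot y=f_c(y)+O(\norm{z}),\qquad \dot z=A_sz+o(\norm{z}),
\]
with $A_s$ Hurwitz. Suppose that $f_c$ has finite gain, with storage
function $S_c$, and let $A_s^\top P+PA_s=-I$. For large $M$, a multiple of
$S_c(y)+M(z^\top Pz)^{1/2}$ satisfies \eqref{eq:storage}. Thus $f$ has an
algebraic anchor in the original coordinates, although the center manifold
need not be analytic. This covers every one-dimensional center manifold,
with $S_c=|y|$, and every homogeneously dominated $f_c$.

If instead $Df(0)$ has a nonzero imaginary eigenvalue, no anchor exists. A
periodic solution of the linearization with amplitude $\varepsilon$ is a
forced solution with $w=o(\varepsilon)$. It violates \eqref{eq:gain} for
small $\varepsilon$ and large $T$.
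\end{example}

\begin{example}[Assumption~\ref{ass:tame} cannot be omitted]
Let $A=\left[\begin{smallmatrix}-1&4\\0&-1\end{smallmatrix}\right]$, and let
$Q(x)$ be the rotation by the angle $\log\log(1/\norm{x})$. Near the origin,
define the $C^1$ field $f(x)=\norm{x}^2QAQ^\top x$. Let $A^\top P+PA=-I$.
Since $\norm{x}\norm{DQ}\to0$, a multiple of $(x^\top QPQ^\top x)^{1/2}$
satisfies \eqref{eq:storage}, so the gain is finite.

However, $f$ has no semialgebraic $C^1$ Lyapunov function $V$. Otherwise,
choose a semialgebraic curve $x(r)$ of minimizers of $V$ on the circles
$\norm{x}=r$. For small $r$, the function $V(x(r))$ has positive derivative,
so $DV(x(r))$ is a positive multiple of $x(r)^\top$. The direction $x(r)/r$
converges as $r\to0$, whereas $Q$ keeps turning. Since $u^\top Au>0$ for
$u=(1,1)^\top$, we get $\Lie_fV(x(r))>0$ for arbitrarily small $r$.
\end{example}

\section{Conclusion}

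At an isolated equilibrium of an analytic system, an anchor exists exactly
when the local $L^1$ gain to the velocity is finite. The anchor can then be
chosen algebraic, it can certify a gain arbitrarily close to the optimal
one, and the anchored networks built on it are semiglobally universal. The
proof gives no bound on the degree of the anchor. It also leaves open
whether a rational anchor always exists under the same hypotheses.

\appendices

\section{Proof of Proposition~\ref{prop:types}}
\label{app:types}

In both appendices, the constants in $O(\cdot)$ depend only on $n$. We use
three elementary constructions.

\emph{Straightening.} Let $v_1,\dots,v_j$ be an orthonormal basis of a
subspace $T$. Let $\xi_i$ be $\Lambda$-Lipschitz vector fields with flows
$\psi^i$ and with $\norm{\xi_i(q)-v_i}\le\theta$. For $t=\sum t_iv_i$ and
$y\perp T$, define
\begin{equation}
 \Phi(q+t+y)=\psi^1_{t_1}\circ\dots\circ\psi^j_{t_j}(q+y). \label{eq:chart}
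\end{equation}
Then $\Phi(q)=q$. If $\theta+\Lambda R$ is small, Gronwall's inequality
gives
\[
 \Lip(\Phi-\mathrm{id})=O(\theta+\Lambda R)\quad\text{on }B(q,R).
\]
In particular, $\Phi$ is bi-Lipschitz, and
$\Phi(B(q,R'))\supset B(q,R'/2)$ for $R'\le R$. If the flows preserve the
walls of $\chi$, then $\chi(\Phi(q+t+y))=\chi(q+y)$ a.e. Composition with
$\Phi$ or $\Phi^{-1}$ therefore transfers approximate solutions between
$\chi$ and a $T$-invariant coloring. The added error in the constraint is
$O(\Lip(\Phi-\mathrm{id}))$.

\emph{Gluing at one scale.} Let $G$ be a finite subset of the lattice
$(h/2n)\mathbb Z^n$, and let $S$ be $1$-Lipschitz. For each $q\in G$, let
$S_q$ be a Lipschitz function on $B(q,h)$ with
\begin{equation}
 \dist(DS_q,K_\chi)=O(\theta)\ \text{a.e.},\quad
 |S_q-S|=O(\theta h).                            \label{eq:patch}
\end{equation}
Let $(\varphi_q)$ be the partition of unity by products of tent functions on
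the lattice, and set
\[
 S'=S+\sum_{q\in G}\varphi_q(S_q-S).
\]
Then $|S'-S|=O(\theta h)$, and $DS'$ is within $O(\theta)$ of a convex
combination of $DS$ and the $DS_q$. Thus $S'$ is an $O(\theta)$-solution on
the set of $x$ such that all lattice points in $B(x,h)$ belong to $G$.

\emph{Gluing across scales.} Let $S_1,S_2$ be $2$-Lipschitz functions that
agree at a point $s$. On an annulus about $s$ whose radii have ratio $A$,
let $\varphi$ pass from $0$ to $1$ affinely in $\log\norm{x-s}$. Since
$|S_1-S_2|\le4\norm{x-s}$, the gradient of $\varphi S_1+(1-\varphi)S_2$ is
within $4/\log A$ of $\varphi DS_1+(1-\varphi)DS_2$.

\begin{proof}[Proof of Proposition~\ref{prop:types}]
We use induction on $n$. For $n=0$, classify parameters by the color of the
single point. For $n\ge1$, we use the fact that, away from finitely many
points, a coloring is almost invariant in one direction. This way of using
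stratifications is due to Halupczok \cite{Halupczok2014}.

\emph{Step 1: invariant colorings.} Suppose that $\chi_a(t,y)=\pi_a(y)$ on
$\R\times\R^{n-1}$. Fix a small $\theta>0$, put $h=\theta^2$, and let $G$
consist of the lattice points in $B_{1+h}$. For each $(t_0,y_0)\in G$, apply
the induction hypothesis with accuracy $\theta$ to the family
$\pi_a(y_0+h\,\cdot)$. Take the common refinement of these partitions.

Let $a,a'$ lie in one class, and let $S$ be a solution for $\chi_a$ on
$B_2$. Mollify $S$ in $t$ at radius $\theta$ to obtain $\bar S$. Then
$\bar S$ is $1$-Lipschitz, $|\bar S-S|\le\theta$, and $\partial_t\bar S$ is
$O(1/\theta)$-Lipschitz. By Fubini's theorem and convexity,
$D\bar S(t,y)\in K_{\pi_a(y)}$ in $B_{3/2}$ for every $t$ and a.e.\ $y$.

Fix $q=(t_0,y_0)\in G$, and put $\lambda=\partial_t\bar S(q)$. On $B(q,2h)$
we have $|\partial_t\bar S-\lambda|\le C\theta$, where $C=O(1)$. Hence
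$u=\bar S(t_0,\cdot)$ is a solution for $\pi_a$ on $B(y_0,2h)$ with the
convex constraints
\[
 \widetilde K_i=\{\zeta:\norm{\zeta}\le1,\
 \dist((\lambda,\zeta),K_i)\le C\theta\}.
\]
The induction hypothesis gives a $\theta$-solution $u'$ of
$(\pi_{a'},\widetilde K)$ on $B(y_0,h)$ with $|u'-u|\le\theta h$ there. The
functions $S_q=\lambda(t-t_0)+u'(y)$ satisfy \eqref{eq:patch} for
$\chi_{a'}$ and $\bar S$. Gluing them proves the proposition for this
family, provided that $\theta$ is small relative to $\eta$.

\emph{Step 2: away from finitely many points.} For a general family, apply
Lemma~\ref{lem:strat} to the walls of $\chi_a$ intersected with
$\overline B_3$. The finite sets $X_a^0$ form a semialgebraic family, so
their cardinalities have a common bound $J$. Fix $A\ge4$ with
$4J/\log A\le\eta/2$, and put $\varrho=A^{-2}$.

Call $(x,r)$ admissible if $B(x,2r)\subset B_2$. For $b=(a,x,r)$ with
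$(x,r)$ admissible, let $\chi_b$ and $X_b^j$ be the pullbacks of $\chi_a$
and $X_a^j$ under $y\mapsto x+ry$. Since $r\le1$, the vector field bound of
Lemma~\ref{lem:strat} holds for $X_b^j$ with the same $C_1$. We claim that
the proposition holds for $(\chi_b)$ with accuracy $\eta/2$, if the gradient
constraint on $S'$ is imposed only on
\begin{equation}
 \{y\in B_1:\dist(y,X_{b'}^0)\ge\varrho\}.        \label{eq:perforated}
\end{equation}

Fix a small $\theta>0$. Put $\varrho_j=(\varrho/2)(\theta/(4C_1))^j$ and
$h=\varrho_n$. Let $G_b$ be the set of lattice points $q\in B_{1+h}$ with
$\dist(q,X_b^0)\ge\varrho_0$. For $q\in G_b$, let $j\ge1$ be the least index
with $\dist(q,X_b^j)<\varrho_j$. Choose, semialgebraically in $b$, a nearest
point $q^*\in X_b^j$ and a unit tangent vector at $q^*$. This is possible
because $\dist(q^*,X_b^{j-1})\ge\varrho_{j-1}/2$. The vector extends to a
field $\xi$ with
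\[
 \Lip\xi\le2C_1/\varrho_{j-1}=\theta/(2\varrho_j)\le\theta/(2h).
\]
In particular, $\norm{\xi(q)-\xi(q^*)}\le\theta/2$. Round $\xi(q^*)$ to a
vector $v$ in a fixed finite $\theta/2$-net of the sphere. The chart
\eqref{eq:chart} for $\xi$ and $v$ has
$\Lip(\Phi-\mathrm{id})=O(\theta)$ on $B(q,4h)$. It straightens $\chi_b$ to
the coloring
\[
 \widehat\chi_{b,q}(q+tv+y)=\chi_b(q+y),\qquad y\perp v.
\]
The chart need not be semialgebraic, but this coloring is semialgebraic in
$b$.

Classify $b$ by the set $G_b$, by the vectors $v$, and by the classes that
Step~1 assigns, with accuracy $\theta$, to the colorings
$\widehat\chi_{b,q}(q+2h\,\cdot)$. There are finitely many possibilities.
Let $b,b'$ lie in one class, with charts $\Phi,\Phi'$ at $q$, and let $S$ be
a solution for $\chi_b$ on $B_2$. A Lipschitz extension of $S\circ\Phi$ is
an $O(\theta)$-solution for $\widehat\chi_{b,q}$ on $B(q,4h)$. Step~1 turns
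it into an $O(\theta)$-solution for $\widehat\chi_{b',q}$ on $B(q,2h)$,
changing its values there by $O(\theta h)$. Composing with $(\Phi')^{-1}$
gives a function $S_q$ that satisfies \eqref{eq:patch} for $\chi_{b'}$.
Every lattice point within $h$ of the set \eqref{eq:perforated} lies in
$G_{b'}$. Gluing therefore proves the claim when $\theta$ is small.

\emph{Step 3: filling the holes.} Classify $a$ by the class of $(a,0,1)$ and
by the set of classes that contain some $(a,x,r)$. By the Tarski--Seidenberg
theorem, this is a finite semialgebraic partition. Let $a,a'$ lie in one
class, and let $S$ be a solution for $\chi_a$ on $B_2$. Every $(a',x,r)$
shares a class with some $(a,\hat x,\hat r)$. Step~2 applies to the solution
$S(\hat x+\hat r\,\cdot)/\hat r$. Thus the following statement holds for
$Y=X_{a'}^0$ and $\sigma=\eta/2$.

\begin{itemize}
\item[$(*)$] For every admissible $(x,r)$, there is a $\sigma$-solution for
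$\chi_{a'}$ on $B(x,r)\setminus\bigcup_{s\in Y}B(s,\varrho r)$. For
$(x,r)=(0,1)$, it can be chosen within $\sigma$ of $S$ on $B_1$.
\end{itemize}

We show that a point $s$ can be removed from $Y$ at the cost of adding
$4/\log A$ to $\sigma$. Let $S_0$ be the function given by $(*)$ for
$(x,r)$. If $B(s,\varrho r)$ misses $B(x,r)$, keep $S_0$. Otherwise put
$r_k=rA^{-k}$. For $k\ge1$, the pair $(s,r_k)$ is admissible. Let $S_k$ be
the corresponding function, normalized by $S_k(s)=S_0(s)$.

Keep $S_0$ outside $B(s,r_1)$. For each $k\ge0$, glue across scales on the
annulus $r_{k+2}\le\norm{y-s}\le r_{k+1}$, passing from $S_k$ on the outer
sphere to $S_{k+1}$ on the inner sphere. For $k\ge1$, the function $S_k$ is
used only in $B(s,r_k)$. For every $k$, it is used only where
$\norm{y-s}\ge r_{k+2}=\varrho r_k$, and its other holes have radius at most
$\varrho r$. The glued function is continuous at $s$. It is therefore a
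$(\sigma+4/\log A)$-solution on the set required for $Y\setminus\{s\}$, and
it differs from $S_0$ by at most $4r/A\le4/\log A$.

After at most $J$ removals, $Y$ is empty and $\sigma\le\eta$. Taking
$(x,r)=(0,1)$ completes the induction.
\end{proof}

\section{Proof of Theorem~\ref{thm:approx}}
\label{app:approx}

\begin{proof}
Give the complement of $B_1$ a new color with constraint $\overline B_1$.
Then $S$ is a solution on $\R^n$, and the walls lie in $\overline B_1$. For
$0<\delta\le1$, define
\[
 d_\delta(x,y)=\sup\{F(y)-F(x)\},
\]
where $F$ ranges over the $\delta$-solutions on $\R^n$. This is the analogue
of the Ma\~n\'e potential in Hamilton--Jacobi theory
\cite{FathiSiconolfi2004}. It satisfies the triangle inequality and
$|d_\delta(x,y)|\le(1+\delta)\norm{x-y}$. For $x\ne y$ and
$\delta+\varepsilon\le1$,
\begin{equation}
 \varepsilon\le
 \frac{d_{\delta+\varepsilon}(x,y)-d_\delta(x,y)}{\norm{x-y}}
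 \le\frac{3\varepsilon}{\delta}.                 \label{eq:margin}
\end{equation}
The lower bound follows by adding a linear function to $F$. For the upper
bound, if $F$ is a $(\delta+\varepsilon)$-solution, then
$(\delta F+\varepsilon S)/(\delta+\varepsilon)$ is a $\delta$-solution.

Call a function $F$ on a set \emph{$\delta$-dominated} if
$F(y)-F(x)\le d_\delta(x,y)$ for all $x,y$ in the set. On a ball of one
color $i$, the quantity $d_\delta(x,y)$ is at most the support function of
$K_i+\delta\overline B_1$ at $y-x$. Hence a $\delta$-dominated function is
$(1+\delta)$-Lipschitz and satisfies $\dist(DF,K_\chi)\le\delta$ a.e.\ in
the interior of its domain.

\emph{Step 1: approximation of the potential.} Fix $0<\delta\le1/2$. We
claim that $d_\delta(x,y)/\norm{x-y}$ is a uniform limit of semialgebraic
functions on $\{x\ne y\}$.

Take a small $\varepsilon>0$ and $A$ with $4/\log A\le\varepsilon$. Write
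$r=\norm{y-x}$. Apply Proposition~\ref{prop:types}, with accuracy
$\varepsilon/A$, to the family $\chi(x+Ar\,\cdot)$. Refine the partition so
that $(y-x)/r$ varies by at most $\varepsilon$ in each class.

Let $(x,y)$ and $(x',y')$ lie in one class, and let $F$ be a
$\delta$-solution on $\R^n$. We obtain a $(\delta+2\varepsilon)$-solution
$F'$ on $B(x',Ar')$ with
\[
 \frac{F'(y')-F'(x')}{r'}\ge\frac{F(y)-F(x)}{r}-6\varepsilon.
\]
Glue $F'$ to $S-S(x')+F'(x')$ across the scales from $r'$ to $Ar'$ about
$x'$. This gives a $(\delta+3\varepsilon)$-solution on $\R^n$ with the same
values at $x'$ and $y'$. By \eqref{eq:margin} and symmetry, $d_\delta/r$
varies by at most $6\varepsilon+9\varepsilon/\delta$ in each class. A
function that is constant on each class therefore gives the required
approximation.

\emph{Step 2: the extension problem.} Apply Lemma~\ref{lem:strat} to the
walls. Decompose each $(X^j\setminus X^{j-1})\cap\overline B_1$, $j\ge1$, by
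Lemma~\ref{lem:quasiconvex}. Let $M$ be the total number of pieces. We prove
the following statement for $0<\delta\le1/10$.

\begin{itemize}
\item[$(**)$] Let $\Gamma\subset X^j\setminus X^{j-1}$ be a piece, and let
$Z\subset\overline B_1$ be a compact semialgebraic set containing $X^{j-1}$
and the origin. Every semialgebraic $\delta$-dominated function $W$ on $Z$
has a semialgebraic $5\delta$-dominated extension to $Z\cup\overline\Gamma$.
\end{itemize}

This implies the theorem. Start with $W=S$ on a finite set that contains
$X^0$, the origin, and an $\eta/4$-net of $\overline B_1$. Choose the
initial $\delta$ with $5^M\delta\le\min\{\eta,1/10\}$, and add the pieces in
order of nondecreasing $j$. The result is $5^M\delta$-dominated on
$\overline B_1$. It is within $\eta$ of $S$ because the two agree on the
net. The formula $\min_{z\in\overline B_1}[W(z)+(1+\eta)\norm{x-z}]$ extends
it semialgebraically to $\R^n$.

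To prove $(**)$, put $\rho=\dist(\cdot,Z)$ and
\[
 E(x)=\min_{z\in Z}[W(z)+d_{2\delta}(z,x)].
\]
The function $E$ extends $W$ and is $2\delta$-dominated, so it is a
$2\delta$-solution on $\R^n$. Let $z_0\in Z$ be nearest to $x$. Then
$E(x)\le W(z_0)+2\rho(x)$. On the other hand, \eqref{eq:margin}, domination,
and the triangle inequality give
\[
 W(z)+d_{2\delta}(z,x)\ge W(z_0)-2\rho(x)+\delta\norm{z-x}.
\]
The minimum may thus be restricted to $\norm{z-x}\le4\rho(x)/\delta$. By
Step~1, for every $\varepsilon>0$ there is a semialgebraic $\widetilde E$
with
\begin{equation}
 |\widetilde E-E|\le\varepsilon\rho.              \label{eq:Etilde}
\end{equation}

\emph{Step 3: local polynomial models.} We claim that there are
$\kappa\in(0,1/4]$ and an integer $\nu$ with the following property. Put
$h(x)=\kappa\rho(x)$. For every $q\in\Gamma\setminus Z$, some polynomial $P$
of degree at most $\nu$ is $3\delta$-dominated on $\Gamma\cap B(q,h(q))$ and
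satisfies $|P-E|\le\delta h(q)/100$ there.

Write $h=h(q)$, and let $\theta$ be small relative to $\delta$. Extend an
orthonormal basis of $T=T_qX^j$ by Lemma~\ref{lem:strat}. The resulting
fields are $C_1/\rho(q)$-Lipschitz. For $\kappa$ small, independently of
$q$, the chart \eqref{eq:chart} therefore has
$\Lip(\Phi-\mathrm{id})\le\theta^2$ on $B(q,8C_2h)$.

In this ball, $\Phi(q+t+y)\in X^j$ if and only if $q+y\in X^j$. The set of
such $y$ is semialgebraic. It contains no arc, because $\Phi$ is
bi-Lipschitz and $\dim X^j\le j$. It is therefore finite. Every point of
$\Gamma\cap B(q,h)$ is joined to $q$ by a path in $\Gamma\cap B(q,C_2h)$,
along which the coordinate $y$ must be constant. Consequently,
\begin{equation}
 \Gamma\cap B(q,h)\subset\{\Phi(q+t):t\in T,\ \norm{t}<2h\}.
                                                 \label{eq:sheet}
\end{equation}

Mollify $E\circ\Phi$ in $t$ at radius $\theta h$, and call the result
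$\bar E$. On $B(q,2h)$, the function $\bar E\circ\Phi^{-1}$ is within
$O(\theta h)$ of $E$ and meets the constraints with error
$2\delta+O(\theta)$. A cutoff between radii $h$ and $2h$ joins it to $E$.
This gives a $(2\delta+O(\theta))$-solution $E'$ on $\R^n$ that equals
$\bar E\circ\Phi^{-1}$ on $B(q,h)$.

On $\{t\in T:\norm{t}\le3h\}$, the function $u(t)=\bar E(q+t)$ satisfies
$\norm{Du}=O(1)$ and $\norm{D^2u}=O(1/(\theta h))$. The rescaled functions
$(u(h\,\cdot)-u(0))/h$ thus lie in a fixed compact subset of $C^1$. Hence
there is a polynomial $P_0$, of degree bounded in terms of $\theta$ and $n$,
with $P_0(0)=u(0)$ and $\norm{DP_0-Du}\le\theta$.

Let $\Pi$ be the orthogonal projection onto $T$, and put
$P(x)=P_0(\Pi(x-q))$. Then $P(\Phi(q+t))=P_0(t+\zeta(t))$, where
$\zeta(0)=0$ and $\Lip\zeta\le\theta^2$. The bound on $D^2u$ shows that
$P_0(t+\zeta(t))-u(t)$ is $O(\theta)$-Lipschitz for $\norm{t}<2h$. By
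\eqref{eq:sheet}, $P-E'$ is $O(\theta)$-Lipschitz on $\Gamma\cap B(q,h)$,
and it vanishes at $q$. With \eqref{eq:margin}, this proves the claim.

\emph{Step 4: selection and gluing.} By Step~1 and \eqref{eq:margin}, there
is a semialgebraic $\widetilde d$ with
$d_{3\delta}\le\widetilde d\le d_{4\delta}$. By \eqref{eq:Etilde}, we may
assume that $|\widetilde E-E|\le\delta h(q)/100$ on every ball $B(q,h(q))$.
For a polynomial $P$ of degree at most $\nu$, consider the conditions
\begin{align*}
 P(y)-P(x)&\le\widetilde d(x,y),\\
 |P(x)-\widetilde E(x)|&\le\delta h(q)/50
\end{align*}
for all $x,y\in\Gamma\cap B(q,h(q))$. They are semialgebraic in $q$ and the
coefficients of $P$, and Step~3 shows that they can be met. Choose $P_q$
semialgebraically. On $\Gamma\cap B(q,h(q))$, it is $4\delta$-dominated and
within $0.03\,\delta h(q)$ of $E$.

For $x\in\Gamma\setminus Z$, define
\[
 W(x)=\inf_q\bigl[P_q(x)+\delta\norm{x-q}\bigr],
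\]
where $q$ ranges over the points of $\Gamma\setminus Z$ with
$\norm{x-q}<h(q)$. This function is semialgebraic. Since $h$ is
$\tfrac14$-Lipschitz, each such $q$ satisfies
$\tfrac34h(q)\le h(x)\le\tfrac54h(q)$. Using $q=x$ for the upper bound, we
obtain
\begin{equation}
 |W-E|\le0.04\,\delta h\quad\text{on }Z\cup\Gamma. \label{eq:close}
\end{equation}
A term with $\norm{x-q}\ge h(q)/2$ is at least $E(x)+0.47\,\delta h(q)$,
which exceeds the term with $q=x$. The infimum may therefore be restricted
to $\norm{x-q}<h(q)/2$.

Let $x,y\in Z\cup\Gamma$ be distinct. If $\norm{x-y}\le h(x)/4$, then
neither point is in $Z$, and every $q$ in the restricted range for $x$ is
allowed for $y$. Hence
\[
 W(y)-W(x)\le d_{4\delta}(x,y)+\delta\norm{x-y}\le d_{5\delta}(x,y).
\]
Otherwise $h(x)+h(y)\le9\norm{x-y}$, and \eqref{eq:close} gives
\[
 W(y)-W(x)\le d_{2\delta}(x,y)+\delta\norm{x-y}\le d_{5\delta}(x,y).
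\]
Thus $W$ is $5\delta$-dominated on $Z\cup\Gamma$. Its continuous extension
to $Z\cup\overline\Gamma$ is semialgebraic and remains $5\delta$-dominated.
This proves $(**)$.
\end{proof}

\end{document}
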